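# Minimax explained variance and maximal breakdown point of the first principal component at elliptical models with known center

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the largest variance an estimated principal direction can be guaranteed to explain when a fraction $\varepsilon$ of the distribution is arbitrary and the rest is elliptical with known center. The answer is exactly the proportion $(1-\varepsilon)^2$, in every dimension $m\ge2$ and for every $\varepsilon\in[0,1)$. No estimator does better, even at the normal model. The bound is attained by the direction that maximizes the geometric mean of the absolute projections, which requires neither tuning nor moments. We obtain the maximum angular bias of this estimator in closed form. Its breakdown point is $1-\sqrt{\lambda_2/\lambda_1}$, where $\lambda_1>\lambda_2$ are the two largest eigenvalues of the scatter matrix. For nonincreasing density generators, no estimator has a larger breakdown point at all orientations of the model. The variance guarantee extends to the subsequent components and, up to a vanishing error, to samples with adversarially added outliers when the number of clean observations is large compared with $m$. For an unknown center, the minimax value at the normal model is $1-2\varepsilon+O(\varepsilon^2)$, while over all elliptical models the value $(1-\varepsilon)^2$ is unattainable for $\varepsilon$ close to 1.

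**Keywords** Principal components · Projection pursuit · Minimax bias · Breakdown point · Logarithmic potential

**Mathematics Subject Classification** 62H25 · 62F35 · 62C20

## 1 Introduction

Let $z$ be a centered random vector in $\mathbb R^m$, $m\ge2$, with scatter matrix
$$\Sigma=\sum_{j=1}^m\lambda_jt_jt_j^\top,\qquad \lambda_1\ge\dots\ge\lambda_m>0,$$
where $t_1,\dots,t_m$ are orthonormal. Principal component analysis (PCA) predicts $z$ by its projection on a unit vector $x$. If $\Sigma$ is the covariance matrix, the prediction error is $E\|z-(x^\top z)x\|^2=\operatorname{tr}\Sigma-x^\top\Sigma x$, which is smallest at $x=t_1$. An estimated direction can therefore be judged by its angle with $t_1$, or by its explained variance
$$\mathrm{EV}(x,\Sigma)=\frac{x^\top\Sigma x}{\lambda_1}.\tag{1}$$
The excess prediction error is $\lambda_1(1-\mathrm{EV})$. Unlike the angle, (1) remains meaningful when the leading eigenvalues are close or equal.

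Following Huber (1964), we assume that the data come from a distribution in the neighborhood
$$\mathcal V_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ any distribution}\}\tag{2}$$
of an elliptical distribution $F$.

Many estimators have been designed for this situation. Li and Chen (1985) and Croux and Ruiz-Gazen (2005) maximize a robust scale of the projections. Maronna (2005) minimizes an M-scale of the prediction residuals, which gives the SM-estimator, and Croux et al. (2017) study its trimmed counterpart. Adrover and Donato (2015) carry SM-estimation over to canonical correlation analysis. Motivated by its good predictive performance under contamination, Adrover and Donato (2023) study its asymptotic behavior and influence function. These works leave open what the best possible performance is.

For univariate location, Huber (1964) answered the corresponding question: the median has minimax bias. In multivariate analysis, exact results typically concern a particular class of estimators. Zamar (1992) treats M-estimators of orthogonal regression, and Adrover (1998) shows that Tyler's estimator has minimax bias among M-estimators of scatter with known center. Adrover and Ruiz (2025) compute the maximum bias of the deepest scatter matrix, also with known center.

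For PCA, the available guarantees are not known to be exact. Xu et al. (2013) give lower bounds on the explained variance for $\varepsilon<1/2$. For small $\varepsilon$, the estimator of Chen et al. (2018) yields $\mathrm{EV}\ge1-O(\varepsilon)$. Jambulapati et al. (2020) and Diakonikolas et al. (2023) reach $1-O(\varepsilon\log(1/\varepsilon))$ in polynomial time, for sub-Gaussian data and a stronger form of contamination. Breakdown of PCA is defined as the estimate becoming orthogonal to its target (see Hubert et al. 2026). The usual equivariance argument for bounding breakdown points needs an unbounded parameter space (Davies and Gather 2005), and we know of no previous determination of the largest possible value.

We solve both problems for the first component when the center is known. The estimator is
$$\hat x=\arg\max_{\|x\|=1}\ \prod_{i=1}^n|x^\top z_i| .\tag{3}$$
Its population version satisfies $\mathrm{EV}\ge(1-\varepsilon)^2$ throughout (2), for every elliptical $F$ centered at the origin and every $\varepsilon<1$. This constant cannot be improved. Its breakdown point is $1-\sqrt{\lambda_2/\lambda_1}$, which is maximal at normal and other unimodal elliptical models. The least favorable configuration is a whole circle of models. It cannot be detected by the two-point arguments that underlie Huber's theorem and the bound of He and Simpson (1993).

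The idea of maximizing a product of linear forms and examining it along great circles comes from discrete geometry. Ortega-Moreno (2021) and Zhao (2022) used it to reprove the equal-width case of the zone theorem of Jiang and Polyanskii (2017); see also Glazyrin et al. (2023). We also use classical logarithmic potential theory (Mhaskar and Saff 1985; Saff and Totik 1997). The new step is to express optimality in (3) as a bound on the mean of a *nonnegative* function whose mean is explicit at every elliptical distribution. The outliers can then be discarded from the inequality.

Section 2 contains the minimax theorem. Section 3 treats the maximum bias and the breakdown point. Section 4 deals with finite samples and efficiency, and Sect. 5 with an unknown center. Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2 The geometric mean estimator and its explained variance

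### 2.1 Notation and conditions

We use two conditions on the central model. The second is needed only for the impossibility results.

**C1** $F$ is the distribution of $\Sigma^{1/2}\xi$, where $\Sigma$ is positive definite and $\xi$ is spherically symmetric with $P(\xi=0)=0$.

**C2** $F$ has density $(\det\Sigma)^{-1/2}f_0(z^\top\Sigma^{-1}z)$, with $f_0$ nonincreasing.

Under C1 the matrix $\Sigma$ is determined up to a scalar factor, which plays no role. We put $\sigma(x)=(x^\top\Sigma x)^{1/2}$. A *functional* is any map that assigns a unit vector to each distribution.

Given a subspace $L$, let $z_L$ be the orthogonal projection of $z$ on $L$. For a distribution $G$ and $x\in L$, define
$$\Lambda_{G,L}(x)=\int_{\{z_L\ne0\}}\log\frac{|x^\top z|}{\|z_L\|}\,dG(z).\tag{4}$$
On the unit sphere of $L$ this function is nonpositive and upper semicontinuous, and its spherical average is finite. Hence it attains a finite maximum. Any maximizer is called a *geometric mean (GM) direction* of $G$ in $L$.

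The *successive GM directions* $x_1,\dots,x_m$ are obtained by taking $x_j$ to be a GM direction in the orthogonal complement of $x_1,\dots,x_{j-1}$. We omit $L$ when $L=\mathbb R^m$. For an empirical distribution, $x_1$ is (3), with null observations left out. The set of GM directions is orthogonally equivariant.

### 2.2 The basic inequality

For a positive semidefinite matrix $A$, write $s_A(y)=(y^\top Ay)^{1/2}$. If $s_A(x)>0$, put
$$g_A(w,x)=\operatorname{arccosh}\frac{s_A(w+x)+s_A(w-x)}{2s_A(x)}\ \ge0 .$$
For $A=zz^\top$ this becomes
$$\Gamma_{w,x}(z)=\operatorname{arccosh}\max\left\{1,\frac{|w^\top z|}{|x^\top z|}\right\},$$
which we define for all $z$ by the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Lemma 1** *If $s_A(x)>0$, then*
$$\frac1\pi\int_0^\pi\log s_A(w+x\cos\phi)\,d\phi=\log\frac{s_A(x)}2+g_A(w,x).\tag{5}$$
*If $F$ satisfies C1 and $x\neq0$, then $E_F\Gamma_{w,x}=g_\Sigma(w,x)$.*

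**Lemma 2** *Let $G$ be any distribution and $x$ a GM direction of $G$ in $L$. Then*
$$\int\Gamma_{w,x}\,dG\le g_I(w,x)\qquad\text{for all }w\in L.\tag{6}$$

Since $\Gamma_{w,x}\ge0$, the two lemmas give $(1-\varepsilon)g_\Sigma(w,x)\le g_I(w,x)$ whenever $G\in\mathcal V_\varepsilon(F)$. A suitable choice of $w$ then yields the main result.

### 2.3 The minimax theorem

**Theorem 1** *Let $F$ satisfy C1, $0\le\varepsilon<1$ and $G\in\mathcal V_\varepsilon(F)$. Every choice of successive GM directions of $G$ satisfies*
$$x_j^\top\Sigma x_j\ge(1-\varepsilon)^2\lambda_j,\qquad j=1,\dots,m.$$

In particular, for every $k$, the first $k$ directions explain at least $(1-\varepsilon)^2(\lambda_1+\dots+\lambda_k)$. The case $\varepsilon=0$ is Fisher consistency.

For the converse, let $F_O$ be the distribution of $Oz$, where $z\sim F$ and $O$ is orthogonal. Put
$$\varepsilon^*=1-\sqrt{\lambda_2/\lambda_1}.$$

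**Lemma 3** *Let $F$ satisfy C1 and C2. Let $\bar F$ have the same generator $f_0$ and scatter matrix $\bar\Sigma=\Sigma+(\lambda_1-\lambda_2)t_2t_2^\top$. Then $\bar F\in\mathcal V_{\varepsilon^*}(F_O)$ for every rotation $O$ of the plane spanned by $t_1,t_2$ that fixes its orthogonal complement.*

**Theorem 2** *Fix $m\ge2$, $0\le\varepsilon<1$ and a nonincreasing generator $f_0$. Let $F_\Sigma$ be the corresponding centered elliptical distribution.*

(i) *With $T$ ranging over all functionals,*
$$\max_T\ \inf_\Sigma\ \inf_{G\in\mathcal V_\varepsilon(F_\Sigma)}\mathrm{EV}(T(G),\Sigma)=(1-\varepsilon)^2 .$$
*The first GM direction attains the maximum.*

(ii) *Let $\tilde x$ be any estimator, possibly randomized, based on a random sample of any size, and let $0<\delta\le1$. There are $\Sigma$ and $G\in\mathcal V_\varepsilon(F_\Sigma)$ such that*
$$P_G\{\mathrm{EV}(\tilde x,\Sigma)\le(1-\varepsilon)^2+\delta\}\ge\frac2\pi\sqrt\delta .$$

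Thus knowing $\varepsilon$ and $f_0$ brings no advantage, and a high dimension has no asymptotic cost. Part (ii) shows that no constant larger than $(1-\varepsilon)^2$ can be guaranteed with probability tending to one.

**Remark 1** Taking $G$ uniform gives a geometric statement. For every set $U\subset\mathbb R^m$ of finite positive volume, there is a direction in which each ellipsoid $\mathcal E\subset U$ centered at the origin has width at least $\operatorname{diam}(\mathcal E)\operatorname{vol}(\mathcal E)/\operatorname{vol}(U)$.

**Remark 2** Suppose that $z$ consists of two blocks whose scatter matrices are known and have been standardized to the identity. As in Adrover and Donato (2015), $\lambda_1=1+\rho_1$, where $\rho_1$ is the first canonical correlation. If $x=(u,v)$ is a unit vector whose two variates have correlation $\rho$, then $x^\top\Sigma x=1+2\|u\|\|v\|\rho$ and $2\|u\|\|v\|\le1$. The GM direction therefore gives $\rho\ge(1-\varepsilon)^2(1+\rho_1)-1$ whenever the right side is positive. We do not claim that this bound is optimal.

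## 3 Robustness measures: maximum bias and breakdown point

Throughout this section $\lambda_1>\lambda_2$.

### 3.1 Maximum bias

Let $\angle(x,t_1)\in[0,\pi/2]$ be the angle between the lines spanned by $x$ and $t_1$. The maximum bias of $T$ is
$$B(T,\varepsilon,F)=\sup_{G\in\mathcal V_\varepsilon(F)}\angle(T(G),t_1).$$
For the GM estimator, the supremum is also taken over all maximizers of (4).

**Theorem 3** *If $F$ satisfies C1 and $0\le\varepsilon<1$, then*
$$\sin^2B(\mathrm{GM},\varepsilon,F)=\min\left\{1,\ \frac{\varepsilon(2-\varepsilon)}{1-\lambda_2/\lambda_1}\right\}.$$

The curve does not depend on the dimension, the radial distribution or $\lambda_3,\dots,\lambda_m$.

### 3.2 Breakdown point

Define $\varepsilon^*(T,F)=\inf\{\varepsilon:B(T,\varepsilon,F)=\pi/2\}$. The constant functional $T\equiv t_1$ never breaks down at $F$, so functionals have to be compared over all orientations of the model.

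**Theorem 4** *Under C1, $\varepsilon^*(\mathrm{GM},F)=1-\sqrt{\lambda_2/\lambda_1}$. If C2 also holds, then*
$$\max_T\ \inf_{O\ \mathrm{orthogonal}}\ \varepsilon^*(T,F_O)=1-\sqrt{\lambda_2/\lambda_1},$$
*where $T$ ranges over all functionals.*

For eigenvalue ratios $1.2$, $1.5$, $2$ and $4$, the maximal breakdown point is $0.087$, $0.184$, $0.293$ and $0.5$. For larger ratios it exceeds $1/2$. This is possible because a direction can compromise between several candidate models without being orthogonal to any of their leading axes. In particular, two lines always lie within $\pi/4$ of a third, so comparing two models can never establish a bias above $\pi/4$.

### 3.3 Discussion

Estimators based on the size of the residuals behave very differently. With known center, the SM-estimator of the first direction minimizes
$$S_G(x)=\min\left\{s>0:E_G\,\chi\!\left(\frac{\|z-(x^\top z)x\|^2}{s}\right)\le\delta\right\}.$$
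Assume that $0<\delta<1$, that $\chi$ is continuous and increases strictly from 0 to 1 on $[0,c_0]$, and that $\chi=1$ on $[c_0,\infty)$.

**Proposition 1** *Fix $a>1$ and $0<\varepsilon<\min(\delta,1-\delta)$, and let $F=N_m(0,\operatorname{diag}(a^2,1,\dots,1))$. For all sufficiently large $m$, the SM-estimator has maximum bias $\pi/2$ over $\mathcal V_\varepsilon(F)$.*

Its breakdown point at this model thus tends to zero with $m$, whereas that of the GM estimator is $1-1/a$ for all $m$.

On the other hand, for a fixed eigenvalue ratio and small $\varepsilon$, the angular bias in Theorem 3 has order $\sqrt\varepsilon$, while order $\varepsilon$ is attainable (Chen et al. 2018). If $\varepsilon$ is given, this order can be combined with the exact minimax property.

**Proposition 2** *There is a universal constant $C$ with the following property. For each $\varepsilon\in(0,1)$ there is a functional $T_\varepsilon$ such that, for all $F$ satisfying C1 and all $G\in\mathcal V_\varepsilon(F)$,*
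$$\mathrm{EV}(T_\varepsilon(G),\Sigma)\ge(1-\varepsilon)^2,\qquad \sin\angle(T_\varepsilon(G),t_1)\le\frac{C\varepsilon}{1-\lambda_2/\lambda_1}.$$

## 4 Finite sample behavior and efficiency

We now allow the outliers to be chosen after the clean data have been seen.

**C3** The sample $z_1,\dots,z_n$ consists of $N\ge(1-\varepsilon)n$ independent observations from $F$ and $n-N$ arbitrary points, which may depend on them.

Let $G_n$ be the empirical distribution of the whole sample.

**Theorem 5** *Assume C1 and C3. There is a universal constant $C$ such that the following holds. If $0<\beta<1$ and $\eta=C\sqrt{(m+\log(1/\beta))/N}<1$, then with probability at least $1-\beta$ all successive GM directions of $G_n$ satisfy*
$$\sigma(\hat x_j)\ge(1-\varepsilon)\left(1-\frac76\bigl[\eta\,(4+\log(1/\eta))\bigr]^{2/3}\right)\sqrt{\lambda_j},\qquad j=1,\dots,m.$$

The minimax constant is therefore reached as soon as $m/N\to0$, uniformly over elliptical distributions.

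The proof uses only (6). That inequality can also be used to screen another estimator $\tilde x_n$, such as an efficient one. Put $x_n^*=\tilde x_n$ if
$$\int\min\{\Gamma_{w,\tilde x_n},\log n\}\,dG_n\le g_I(w,\tilde x_n)+n^{-1/4}\qquad\text{for all }w\in\mathbb R^m.\tag{7}$$
Otherwise, let $x_n^*$ be a GM direction of $G_n$.

**Proposition 3** *Assume C1, and let $m$ be fixed.*

(i) *Under C3 with fixed $\varepsilon<1$, $\mathrm{EV}(x_n^*,\Sigma)\ge(1-\varepsilon)^2-o_P(1)$, uniformly in $F$ and in the outliers.*

(ii) *If there are no outliers and $\angle(\tilde x_n,t_1)=O_P(n^{-1/2})$, then $P(x_n^*=\tilde x_n)\to1$.*

Any root-$n$ consistent estimator can thus be made asymptotically minimax without changing its limiting distribution at the model.

## 5 Unknown center

Let $F$ now be the distribution of $\mu+\Sigma^{1/2}\xi$, with $\Sigma$ and $\xi$ as in C1 and $\mu$ unknown.

**Theorem 6** *Let $0\le\varepsilon<1$, $G\in\mathcal V_\varepsilon(F)$, and let $z,z'$ be independent with distribution $G$.*

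(i) *If $\|\Sigma^{-1/2}(c-\mu)\|\le b$, the successive GM directions of the distribution of $z-c$ satisfy*
$$x_j^\top\Sigma x_j\ge(1-\varepsilon)^2\,P(\xi_1^2+\xi_2^2>b^2)^2\,\lambda_j .$$
*If $F$ is normal, $\varepsilon<1/3$ and $c$ is a Tukey median of $G$, the factor multiplying $\lambda_j$ can be taken to be*
$$(1-\varepsilon)^2e^{-b_\varepsilon^2},\qquad b_\varepsilon=\Phi^{-1}\!\left(\frac{1+\varepsilon}{2(1-\varepsilon)}\right).$$
*Consequently, the minimax explained variance at the normal model with unknown center is $1-2\varepsilon+O(\varepsilon^2)$, uniformly in $m$.*

(ii) *The successive GM directions of the distribution of $z-z'$ satisfy $x_j^\top\Sigma x_j\ge(1-\varepsilon)^4\lambda_j$.*

(iii) *Let $v_m(\varepsilon)$ be the minimax explained variance over all elliptical distributions in $\mathbb R^m$ with unknown center. Then $v_m(\varepsilon)/(1-\varepsilon)^2\to0$ as $\varepsilon\to1$.*

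Part (iii) shows that Theorem 1 cannot be extended unchanged to an unknown center. The obstruction is the Kakeya phenomenon: thin ellipses pointing in all directions overlap much more after suitable translations.

## 6 Concluding remarks

At elliptical models with known center, the GM direction plays for the first principal component a role similar to that of the median for location. A single estimator without tuning constants is exactly minimax, for the loss (1), at every contamination level. It also has the maximal breakdown point under C2.

Several questions remain open. For the first $k\ge2$ components we have a guarantee, but neither the minimax value for a fixed $k$ nor the maximal breakdown point of the subspace. We have not determined the minimax angular bias below the breakdown point, or the exact value of $v_m(\varepsilon)$. The exact results concern added outliers and do not cover adversarial deletion of clean observations. Finally, (3) is a nonconvex problem, and we make no claim that it, or the check (7), can be computed in polynomial time.

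## Appendix

**Proof of Lemma 1** Factoring a nonnegative quadratic polynomial, we find $\zeta\in\mathbb C$ such that $s_A(w+\tau x)=s_A(x)|\zeta+\tau|$ for all real $\tau$. Write $\zeta=(\omega+\omega^{-1})/2$ with $|\omega|\ge1$. Then
$$2\omega(\zeta+\cos\phi)=(\omega+e^{i\phi})(\omega+e^{-i\phi}).$$
By Jensen's formula, the mean of $\log|\zeta+\cos\phi|$ is $\log|\omega|-\log2$. Moreover,
$$|\zeta+1|+|\zeta-1|=\frac{|\omega+1|^2+|\omega-1|^2}{2|\omega|}=|\omega|+|\omega|^{-1},$$
so $\log|\omega|=g_A(w,x)$. This proves (5).

The function $\Gamma_{w,x}$ is homogeneous of degree zero in $z$. To compute its mean we may therefore take $z=\Sigma^{1/2}U$, with $U$ uniform on the unit sphere. For $y\ne0$,
$$E\log|y^\top\Sigma^{1/2}U|=\log\sigma(y)+E\log|U_1|,\tag{8}$$
and the last term is finite. Take expectations in (5) with $A=zz^\top$. Fubini's theorem applies because the integrand is bounded above. Using (8) and comparing with (5) for $A=\Sigma$, we obtain $E_F\Gamma_{w,x}=g_\Sigma(w,x)$. □

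**Proof of Lemma 2** Put $p=G(z_L\ne0)\le1$ and $\Lambda=\Lambda_{G,L}$. Since $\Lambda(x)$ is finite, $x^\top z\ne0$ for $G$-almost every $z$ with $z_L\ne0$. By maximality and homogeneity,
$$\Lambda(y)\le\Lambda(x)+p\log\|y\|,\qquad y\in L\setminus\{0\}.$$
Take $y=w+x\cos\phi$ and average over $\phi\in[0,\pi]$. The integrand in (4) is bounded above, so the integrals may be exchanged. Applying (5) with $A=zz^\top$ on the left and $A=I$ on the right gives
$$\Lambda(x)-p\log2+\int_{\{z_L\ne0\}}\Gamma_{w,x}\,dG\le\Lambda(x)-p\log2+p\,g_I(w,x).$$
Finally, $\Gamma_{w,x}(z)=0$ when $z_L=0$, and $g_I\ge0$. □

**Proof of Theorem 1** Let $x$ be a unit vector in a subspace $L$, and let $t$ maximize $\sigma$ on the unit sphere of $L$. Write $x=\kappa t+y$ with $y\perp t$. Since $t$ is an eigenvector of the compression of $\Sigma$ to $L$, we also have $y^\top\Sigma t=0$. For $d>0$ put
$$\ell=\sqrt{\kappa^2+d^2},\qquad w=\ell t+\frac\kappa\ell\,y\in L.$$
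Then
$$w+x=(\ell+\kappa)(t+y/\ell),\qquad w-x=(\ell-\kappa)(t-y/\ell),$$
and $\ell\pm\kappa>0$. For both $A=I$ and $A=\Sigma$ we have $y^\top At=0$. Therefore
$$\frac{s_A(w+x)+s_A(w-x)}2=\sqrt{\ell^2s_A(t)^2+s_A(y)^2}=\sqrt{s_A(x)^2+d^2s_A(t)^2}.$$
With $r=\sigma(x)/\sigma(t)$, this says that
$$g_I(w,x)=\operatorname{arcsinh}d,\qquad g_\Sigma(w,x)=\operatorname{arcsinh}(d/r).\tag{9}$$

Now let $x$ be a GM direction of $G$ in $L$. Since $G\ge(1-\varepsilon)F$ and $\Gamma_{w,x}\ge0$, Lemmas 1 and 2 give
$$(1-\varepsilon)\operatorname{arcsinh}(d/r)\le\operatorname{arcsinh}d.$$
Dividing by $d$ and letting $d\to0$ yields $r\ge1-\varepsilon$. At step $j$ the subspace $L$ has dimension $m-j+1$, so $\sigma(t)^2\ge\lambda_j$ by the Courant–Fischer theorem. □

**Proof of Lemma 3** We have $O\Sigma O^\top\preceq O\bar\Sigma O^\top=\bar\Sigma$. Hence $z^\top\bar\Sigma^{-1}z\le z^\top(O\Sigma O^\top)^{-1}z$ for all $z$. Also, $\det\bar\Sigma=(\lambda_1/\lambda_2)\det\Sigma$. Since $f_0$ is nonincreasing, the density of $\bar F$ is at least $\sqrt{\lambda_2/\lambda_1}$ times that of $F_O$. □

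**Proof of Theorem 2** Let $a=1/(1-\varepsilon)$ and fix a plane $\Pi$. For unit vectors $t\in\Pi$, put $\Sigma_t=I+(a^2-1)tt^\top$. By Lemma 3, one distribution $\bar F$ belongs to $\mathcal V_\varepsilon(F_{\Sigma_t})$ for all such $t$. For every unit vector $x$,
$$\mathrm{EV}(x,\Sigma_t)=a^{-2}+(1-a^{-2})(x^\top t)^2.\tag{10}$$
Some $t\in\Pi$ is orthogonal to $T(\bar F)$. Together with Theorem 1, this proves (i).

For (ii), draw the sample from $\bar F$. Independently, draw $t$ uniformly from the unit circle of $\Pi$. Given $\tilde x$, the probability that $(\tilde x^\top t)^2\le\delta$ is at least $(2/\pi)\arcsin\sqrt\delta\ge(2/\pi)\sqrt\delta$. By Fubini's theorem, the same bound holds for some fixed $t$, and (10) completes the proof. □

**Proof of Theorem 3** If $\angle(x,t_1)=\theta$, then $x^\top\Sigma x\le\lambda_1\cos^2\theta+\lambda_2\sin^2\theta$. The upper bound thus follows from Theorem 1. It remains to show that it is attained.

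By (8), $\Lambda_F=\log\sigma+\text{const}$, whatever the radial distribution. The maximizers of $(1-\varepsilon)\Lambda_F+\varepsilon\Lambda_H$ are therefore the same as for normal $F$. If $\varepsilon\ge\varepsilon^*$, Lemma 3 provides a contamination for which this function equals $\frac12\log x^\top\bar\Sigma x+\text{const}$. Then $t_2$ is a maximizer.

Let now $0<\varepsilon<\varepsilon^*$, $\alpha=1-\varepsilon$ and $a^2=\lambda_1/\lambda_2$. Define $b>0$ by
$$\alpha^2=\frac{a^2+b^2}{a^2(1+b^2)}.$$
The vectors $x_\tau=(t_1+\tau t_2)/\sqrt{1+\tau^2}$ satisfy $\mathrm{EV}(x_\tau,\Sigma)\ge\alpha^2$ exactly when $|\tau|\le b$. The vector $x_b$ has the claimed angle, so it suffices to make it a maximizer.

For $y>0$, consider the probability density
$$p_y(s)=\frac{y\sqrt{y^2+b^2}}{\pi(y^2+s^2)\sqrt{b^2-s^2}},\qquad |s|<b .$$
It is the balayage onto $[-b,b]$ of the point mass at $iy$ (Saff and Totik 1997, Sect. II.4), that is,
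$$\int\log|\tau-s|\,p_y(s)\,ds=\tfrac12\log(y^2+\tau^2)+\text{const},\qquad|\tau|\le b.\tag{11}$$
One can also verify (11) by differentiation, using
$$\frac1{(\tau-s)(y^2+s^2)}=\frac1{y^2+\tau^2}\left(\frac1{\tau-s}+\frac{\tau+s}{y^2+s^2}\right)$$
and the fact that the principal value of $\int_{-b}^b(\tau-s)^{-1}(b^2-s^2)^{-1/2}ds$ vanishes for $|\tau|<b$.

The function
$$q(s)=p_1(s)-\alpha p_a(s)=\frac{(a^2-1)\sqrt{b^2-s^2}}{\pi\sqrt{1+b^2}\,(1+s^2)(a^2+s^2)}$$
is nonnegative and has integral $\varepsilon$. Let $H$ be the distribution of $t_2-st_1$, where $s$ has density $q/\varepsilon$, and put $G=\alpha F+\varepsilon H$. Then
$$\Lambda_G(x_\tau)=\frac\alpha2\log(a^2+\tau^2)+\int\log|\tau-s|\,q(s)\,ds-\frac12\log(1+\tau^2)+\text{const}.$$
By (11), this is constant on $[-b,b]$.

A unit vector orthogonal to both $t_1$ and $t_2$ has $\Lambda_G=-\infty$. Replacing any other unit vector by its normalized projection on their span decreases neither $\sigma$ nor $\Lambda_H$. Hence some maximizer lies in that span. By Theorem 1 it is $\pm x_\tau$ with $|\tau|\le b$. It follows that $x_b$ is a maximizer too. □

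**Proof of Theorem 4** The first assertion follows from Theorem 3. For the second, given $T$, choose the rotation in Lemma 3 so that $Ot_1\perp T(\bar F)$. Then $B(T,\varepsilon^*,F_O)=\pi/2$. □

**Proof of Proposition 1** Choose $r>0$ such that
$$(1-\varepsilon)\chi(r)<\delta<(1-\varepsilon)\chi(r)+\varepsilon,$$
and put $s_m=m/r$. Under $F$, $\|z-(x^\top z)x\|^2/m\to1$ in $L^1$ as $m\to\infty$, uniformly over unit vectors $x$. Hence $E_F\chi(\|z-(x^\top z)x\|^2/s_m)\to\chi(r)$ uniformly in $x$.

Fix a large $m$ and contaminate with a point mass at $Kt_2$. Then $S_G(t_2)\le s_m$. In contrast, $S_G(x)>s_m$ whenever $K^2(1-(x^\top t_2)^2)\ge c_0s_m$, because the outliers then contribute $\varepsilon$ to the expectation. Every minimizer therefore approaches $\pm t_2$ as $K\to\infty$. □

**Proof of Proposition 2** For $\varepsilon>1/4$, use a GM direction and take $C\ge4$. Let $\varepsilon\le1/4$. Denote by $\mathcal S$ the set of scatter matrices, scaled to have $\lambda_1=1$, of those distributions satisfying C1 whose neighborhood (2) contains $G$. Choose $\Sigma_0\in\mathcal S$ with leading eigenvector $t_0$. Put $T_\varepsilon(G)=t_0$ if $t_0^\top\Sigma't_0\ge(1-\varepsilon)^2$ for all $\Sigma'\in\mathcal S$. Otherwise, or if $\mathcal S$ is empty, use a GM direction. The first claim follows from Theorem 1.

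Let $\Sigma',\Sigma''\in\mathcal S$. The corresponding distributions are within total variation distance $\varepsilon/(1-\varepsilon)$. Let $k$ be the ratio of the extreme eigenvalues of $\Sigma'^{-1}\Sigma''$. Simultaneous diagonalization gives vectors $v,x$ for which $\{|v^\top z|>|x^\top z|\}$ has probabilities $(2/\pi)\arctan k^{\pm1/4}$ under the two distributions. Hence
$$\arctan k^{1/4}\le\frac{\pi}{4(1-\varepsilon)},$$
so $k\le1+C_1\varepsilon$ for a universal $C_1\ge1$. Both matrices have largest eigenvalue 1. Thus $k^{-1}\Sigma'\preceq\Sigma''\preceq k\Sigma'$, and $\|\Sigma'-\Sigma''\|_{\rm op}\le C_1\varepsilon$.

Take $C=8C_1^2$, and let $\Delta=1-\lambda_2/\lambda_1$ for the true $\Sigma$. If $\Delta\le C\varepsilon$, there is nothing to prove. Otherwise, by Weyl's inequality, every $\Sigma'\in\mathcal S$ has eigengap at least $\Delta/2$. Let $t'$ be its leading eigenvector and $\theta=\angle(t_0,t')$. Then
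$$\frac\Delta2\sin^2\theta\le1-t_0^\top\Sigma't_0\le\operatorname{tr}\bigl[(\Sigma'-\Sigma_0)(t't'^\top-t_0t_0^\top)\bigr]\le2C_1\varepsilon\sin\theta.$$
It follows that $\sin\theta\le4C_1\varepsilon/\Delta$ and $1-t_0^\top\Sigma't_0\le8C_1^2\varepsilon^2/\Delta\le\varepsilon$. Hence $T_\varepsilon(G)=t_0$, and taking $\Sigma'=\Sigma$ gives the second claim. □

The remaining proofs use a stable version of Theorem 1. A *double wedge* is a set $W=\{z:|v^\top z|>|x^\top z|\}$ with $v,x\in\mathbb R^m$.

**Lemma A.1** *Let $F$ satisfy C1, let $G$ be a distribution, and let $x$ be a unit vector in a subspace $L$. Suppose that, for some $\alpha,u>0$ and $\eta,\gamma\ge0$,*

(a) $G(W)\ge\alpha(F(W)-\eta)$ *for every double wedge $W$;*

(b) $\int\min\{\Gamma_{w,x},u\}\,dG\le g_I(w,x)+\gamma$ *for every $w\in L$.*

*Then, with $\tau=\eta u+4e^{-u}+\gamma/\alpha$,*
$$\sigma(x)\ge\alpha\left(1-\tfrac76\tau^{2/3}\right)\max_{t\in L,\ \|t\|=1}\sigma(t).$$

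**Proof** We may assume that $\tau\le1$. Put $h=\tau^{1/3}$. Use the vector $w$ from the proof of Theorem 1, with $d=r\sinh h$. By (9), $g_\Sigma(w,x)=h$ and $g_I(w,x)\le r\sinh h$. Write $\Gamma=\Gamma_{w,x}$. For $s\ge0$, the set $\{\Gamma>s\}=\{|w^\top z|>|x^\top z|\cosh s\}$ is a double wedge.

Project $\xi$ on a plane containing $\Sigma^{1/2}x$ and $\Sigma^{1/2}w$, and use polar coordinates $(R,\phi)$ there. The angle is uniform, $|x^\top z|=R\sigma(x)|\cos\phi|$ and $|w^\top z|\le R\sigma(w)$. The triangle inequality gives $\sigma(w)\le\sigma(x)\cosh h$. Since $P(|\cos\phi|<c)\le c$,
$$F(\Gamma>s)\le\frac{\cosh h}{\cosh s}\le4e^{-s}.$$
By (a) and Lemma 1,
$$\int\min\{\Gamma,u\}\,dG=\int_0^uG(\Gamma>s)\,ds\ge\alpha\,(h-4e^{-u}-\eta u).$$
Now (b) gives $r\sinh h\ge\alpha(h-\tau)=\alpha h(1-h^2)$. The result follows from $h/\sinh h\ge1-h^2/6$. □

**Proof of Theorem 5** A double wedge is the set where $(v+x)^\top z$ and $(v-x)^\top z$ have the same strict sign. The class of double wedges therefore has Vapnik–Chervonenkis dimension at most a constant times $m$.

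Let $F_N$ be the empirical distribution of the clean observations. For a class of VC dimension $D$, the expected uniform deviation of $F_N$ from $F$ is at most a constant times $\sqrt{D/N}$ (Vershynin 2018, Sect. 8.3). Together with the bounded differences inequality, this gives
$$\sup_W|F_N(W)-F(W)|\le\eta\tag{12}$$
with probability at least $1-\beta$.

Since $G_n\ge(1-\varepsilon)F_N$, condition (a) of Lemma A.1 holds on this event with $\alpha=1-\varepsilon$. By Lemma 2, condition (b) holds with $\gamma=0$ for a GM direction in any subspace, including one that depends on the data. Take $u=\log(1/\eta)$ and apply the Courant–Fischer theorem as before. □

**Proof of Proposition 3** By construction and Lemma 2, $x_n^*$ always satisfies (7). Part (i) follows from (12) and Lemma A.1, with $u=\log n$ and $\gamma=n^{-1/4}$.

For (ii), let $x$ be any unit vector. From $\sigma(\cdot)\le\sqrt{\lambda_1}\|\cdot\|$ and $\cosh(s+s')\ge\cosh s\cosh s'$ for $s,s'\ge0$, we get
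$$g_\Sigma(w,x)\le g_I(w,x)+\operatorname{arccosh}\bigl(\sqrt{\lambda_1}/\sigma(x)\bigr).$$
At $x=\tilde x_n$ the last term is $O_P(n^{-1/2})$. By (12) and Lemma 1, the left side of (7) is at most $g_\Sigma(w,\tilde x_n)+O_P(n^{-1/2}\log n)$, uniformly in $w$. Hence (7) holds with probability tending to one. □

**Proof of Theorem 6** (i) Let $W$ be a double wedge defined by $v$ and $x$. Project $\xi$ on a plane containing $\Sigma^{1/2}v$ and $\Sigma^{1/2}x$. Under $F$, the events $z-\mu\in W$ and $z-c\in W$ correspond to congruent planar double wedges, of opening angle $\psi$, say. The vertex of the first is the origin, and the vertex of the second has norm at most $b$. The first event has probability $\psi/\pi$.

Given its length $R$, the projection of $\xi$ is uniform on a circle. If $R>b$, the second vertex lies inside that circle. Two chords meeting at angle $\psi$ cut off opposite arcs of total angle $2\psi$. The second event therefore also has conditional probability $\psi/\pi$. This includes the degenerate cases $\psi=0$ and $\psi=\pi$. Consequently,
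$$G(z-c\in W)\ge(1-\varepsilon)\,P(\xi_1^2+\xi_2^2>b^2)\,F(z-\mu\in W).$$
Apply Lemmas 2 and A.1 with $\eta=\gamma=0$, and let $u\to\infty$.

In the normal case, $P(\xi_1^2+\xi_2^2>b^2)=e^{-b^2/2}$. The bias bound for the Tukey median is standard (Chen and Tyler 2002), and we recall the argument. The halfspace depth of $\mu$ under $G$ is at least $(1-\varepsilon)/2$. A point at Mahalanobis distance $b$ from $\mu$ has depth at most $(1-\varepsilon)\Phi(-b)+\varepsilon$. A deepest point thus has $b\le b_\varepsilon=O(\varepsilon)$. The matching upper bound on the minimax value is Theorem 2.

(ii) The distribution of $z-z'$ dominates $(1-\varepsilon)^2$ times that of $\Sigma^{1/2}(\xi-\xi')$, where $\xi'$ is an independent copy of $\xi$. The latter satisfies C1, so Theorem 1 applies.

(iii) There is a compact planar set of measure zero that contains a unit segment in every direction (Besicovitch 1928). Place it in a plane $\Pi$ and dilate it by $2a$. The closed 1-neighborhood of the dilated set has area $o(a^2)$ as $a\to\infty$. Let $U_a$ be the product of this neighborhood with the unit ball of $\Pi^\perp$.

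For each unit vector $t\in\Pi$, the set $U_a$ contains a translate of the ellipsoid with scatter matrix $\Sigma_t=I+(a^2-1)tt^\top$. The volume of this ellipsoid is proportional to $a$. It therefore occupies a fraction $\alpha_a$ of $U_a$ with $a\alpha_a\to\infty$.

Fix $M>1$ and put $a=M/(1-\varepsilon)$. For $\varepsilon$ close to 1 we have $\alpha_a\ge1-\varepsilon$. The uniform distribution $G$ on $U_a$ then lies in the neighborhood (2) of the uniform distribution on each of these ellipsoids. Given a functional $T$, choose $t\perp T(G)$. By (10), $\mathrm{EV}(T(G),\Sigma_t)=(1-\varepsilon)^2/M^2$. Since $M$ is arbitrary, the claim follows. □

## References

Adrover JG (1998) Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. Ann Stat 26:2301–2320

Adrover JG, Donato SM (2015) A robust predictive approach for canonical correlation analysis. J Multivar Anal 133:356–376

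Adrover JG, Donato SM (2023) Aspects of robust canonical correlation analysis, principal components and association. TEST 32

Adrover JG, Ruiz M (2025) Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383

Besicovitch AS (1928) On Kakeya's problem and a similar one. Math Z 27:312–320

Chen M, Gao C, Ren Z (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. Ann Stat 46:1932–1960

Chen Z, Tyler DE (2002) The influence function and maximum bias of Tukey's median. Ann Stat 30:1737–1759

Croux C, García-Escudero LA, Gordaliza A, Ruwet C, San Martín R (2017) Robust principal component analysis based on trimming around affine subspaces. Stat Sin 27:1437–1459

Croux C, Ruiz-Gazen A (2005) High breakdown estimators for principal components: the projection-pursuit approach revisited. J Multivar Anal 95:206–226

Davies PL, Gather U (2005) Breakdown and groups. Ann Stat 33:977–1035

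Diakonikolas I, Kane DM, Pensia A, Pittas T (2023) Nearly-linear time and streaming algorithms for outlier-robust PCA. In: Proceedings of the 40th International Conference on Machine Learning

Glazyrin A, Karasev R, Polyanskii A (2023) Covering by planks and avoiding zeros of polynomials. Int Math Res Not 2023:11684–11700

He X, Simpson DG (1993) Lower bounds for contamination bias: globally minimax versus locally linear estimation. Ann Stat 21:314–337

Huber PJ (1964) Robust estimation of a location parameter. Ann Math Stat 35:73–101

Hubert M, Raymaekers J, Rousseeuw PJ (2026) Cellwise outliers. arXiv:2604.14182

Jambulapati A, Li J, Tian K (2020) Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In: Advances in Neural Information Processing Systems 33

Jiang Z, Polyanskii A (2017) Proof of László Fejes Tóth's zone conjecture. Geom Funct Anal 27:1367–1377

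Li G, Chen Z (1985) Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. J Am Stat Assoc 80:759–766

Maronna R (2005) Principal components and orthogonal regression based on robust scales. Technometrics 47:264–273

Mhaskar HN, Saff EB (1985) Where does the sup norm of a weighted polynomial live? Constr Approx 1:71–91

Ortega-Moreno O (2021) An optimal plank theorem. Proc Am Math Soc 149:1225–1237

Saff EB, Totik V (1997) Logarithmic potentials with external fields. Springer, Berlin

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Xu H, Caramanis C, Mannor S (2013) Outlier-robust PCA: the high-dimensional case. IEEE Trans Inf Theory 59:546–572

Zamar RH (1992) Bias robust estimation in orthogonal regression. Ann Stat 20:1875–1888

Zhao Y (2022) Exploring a planet, revisited. Am Math Mon 129:678–680
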